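# The depth needed for fermionic readout at fixed particle number

Claude

*Autonomous unpublished manuscript*

Fermionic correlation functions of order $q$ can be estimated from $O(k^q)$ copies after a random orbital rotation, where $k=\min(N,n-N)$ for $N$ particles in $n$ modes. The depth of the rotation grows with $n$, and with no circuit at all the cost rises to order $k^{2q}$. We determine the cost in between. The qubits form a $D$-dimensional cubic lattice with the Jordan–Wigner encoding along its rows, operations are noiseless, copies are measured one at a time, and $q$ and $D$ are fixed. If measurements are allowed during the circuit, then for every depth $d$ above a constant, an observable that moves $q$ particles and is chosen afterwards needs of order $[k\max(1,k^{1/D}/d)]^q/\epsilon^2$ copies in the worst case, where $\epsilon$ is the additive error. The lower bound holds for arbitrary nearest-neighbor gates, ancillas and classical feedback, and random Clifford circuits without feedback attain it. The optimal cost $k^q$ is therefore reached at depth $\Theta(k^{1/D})$, however many modes there are, and at this depth neither ancillas nor intermediate measurements are needed. The lower bound rests on a Khintchine inequality for Majorana operators in operator norm that does not depend on their number.

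## I. INTRODUCTION

A quantum simulation of fermions usually ends with the measurement of reduced density matrices, and this step consumes both copies of the state and layers of gates. Classical shadows [1] with random Gaussian unitaries estimate correlation functions of order $q$ on $n$ modes from $O(n^q)$ copies [2, 3]. When the particle number is known, random orbital rotations replace $n$ by the number $k$ of particles or holes, and no single-copy measurement does better [4–6]. The number of modes then disappears from the number of copies, but it remains in the circuit: on a line, the rotation has a depth proportional to $n$ [6, 7]. At the other extreme, Chen [8] showed that single-qubit measurements in the Jordan–Wigner encoding need of order $k^{2q}$ copies, and asked how the cost falls as the depth increases.

We answer this question on cubic lattices of every dimension $D$, up to factors that depend only on $q$ and $D$. The number of modes turns out to be irrelevant to the depth as well. Our results assume noiseless operations and measurements of one copy at a time. The upper bounds also assume that the Jordan–Wigner chain runs along the rows of the lattice.

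1. *Depth and copies can be exchanged at a fixed rate.* With intermediate measurements and a depth $d$ above a constant, the worst-case cost of an observable that moves $q$ particles is $\Theta([k\max(1,k^{1/D}/d)]^q)$ (Theorem A and Table I). The lower bound allows arbitrary gates, ancillas and feedback. On a square lattice, a constant depth already lowers the cost from $k^{2q}$ to $k^{3q/2}$.
2. *The optimal cost is reached at depth $k^{1/D}$.* A unitary Clifford circuit of depth $O(k^{1/D})$ on the $n$ qubits alone attains the cost $O(k^q)$ of orbital rotations (Theorem B), and no circuit of smaller order does. The depth is $\Theta(k)$ on a line and $\Theta(\sqrt k)$ on a square lattice, even when the particles are spread over a region far larger than any light cone of the circuit.
3. *Entanglement limits fermionic correlations.* If each of $2q$ blocks has Schmidt rank at most $\chi$ with the rest, the squares of the correlation functions with one Majorana operator in each block add up to $O((1+\ln\chi)^q)$ (Theorem C). The blocks may have any size, and the state need not be Gaussian.

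**TABLE I.** Worst-case number of copies for an observable that moves $q$ particles, in units of $|g|^2/\epsilon^2$ and up to factors that depend on $q$ and $D$. Intermediate measurements are allowed, the chain follows the rows, and $d_0$ is the constant of Theorem A. The first row is from Ref. [8].

| Depth | Line | Square lattice | Dimension $D$ |
|---|---|---|---|
| $d=0$ | $k^{2q}$ | $k^{2q}$ | $k^{2q}$ |
| $d_0\le d\le k^{1/D}$ | $(k^2/d)^q$ | $(k^{3/2}/d)^q$ | $(k^{1+1/D}/d)^q$ |
| $d\ge\max(d_0,k^{1/D})$ | $k^q$ | $k^q$ | $k^q$ |

Section II gives the setting and the theorems. Section III explains the protocol and the lower bound, and Sec. IV the removal of intermediate measurements. Sections V and VI treat earlier work and open questions. The Appendices contain the proofs.

## II. SETTING AND MAIN RESULTS

There is one qubit at each site of the lattice $\{1,\dots,\Lambda\}^D$, and $n=\Lambda^D$. The modes are encoded by the Jordan–Wigner transformation along an order $<$ of the sites, called the chain, and $|1\rangle$ is an occupied mode. The chain *follows the rows* if any two sites are compared by the last coordinate in which they differ, in a direction that depends only on which coordinate this is and on the later coordinates. The row-major and snake orders are examples. The state has $N$ particles, and $k=\min(N,n-N)$. All implied constants depend only on $q$ and $D$.

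*Observables.* As in Ref. [8], we estimate

$$O=gT_u+\bar gT_u^\dagger,\qquad T_u=c_{i_1}^\dagger\cdots c_{i_q}^\dagger c_{j_q}\cdots c_{j_1},\qquad |g|=a. \tag{1}$$

The set $u$ of endpoints consists of $2q$ distinct sites: the creation sites $u_+=\{i_1,\dots,i_q\}$ and the annihilation sites $u_-=\{j_1,\dots,j_q\}$. The measurements may not depend on $u$ or $g$. The remaining elements of the $q$-particle reduced density matrix obey the same upper bounds (Appendix A 2).

*Measurements.* A measurement of *depth* $d$ contains at most $d$ layers of two-qubit gates between disjoint pairs of neighboring sites. Each site may hold any number of ancillas, initially unentangled with other sites. Before, between and after the layers, each site may perform any operation on its own qubits, including measurements. Every gate and operation may depend on all earlier outcomes, from this copy or previous ones. No quantum system is kept from one copy to the next.

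*Accuracy and cost.* A protocol is *accurate* if, for every state of $N$ particles and every $O$, its estimate is within $\epsilon$ of $\langle O\rangle$ with probability at least $1-\delta$. The *cost* of an unbiased single-copy estimator $f$ is $C=\sup_\rho\mathbb E_\rho f^2/(2a^2)$. By the median of means, $M=O(Ca^2\epsilon^{-2}\log(1/\delta))$ copies then suffice. For $d\ge1$ we write

$$F(k,d)=\Big[k\,\max\big(1,\,k^{1/D}/d\big)\Big]^q. \tag{2}$$

**Theorem A (Cost at a given depth).** *Let $q\le k\le n/2$ and $d\ge1$.*

*(i) Lower bound. For every order of the chain, every measurement of depth $d$ and all unbiased estimators, some observable (1) has cost $\Omega(F(k,d))$. Every accurate protocol built from such measurements, with any estimator, $0<\delta\le1/8$ and $0<\epsilon\le2^{-2q-1}a$, needs*

$$M=\Omega\big(F(k,d)\,a^2\epsilon^{-2}\log(1/\delta)\big)$$

*copies.*

*(ii) Upper bound. There is a constant $d_0(q,D)$ such that, if $d\ge d_0$ and the chain follows the rows, a random Clifford circuit of depth at most $d$ with single-qubit Pauli measurements gives cost $O(F(k,d))$ for every observable (1). It uses no feedback. It needs either one round of measurements before the gates, without reset, or one ancilla per site.*

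*(iii) No fixed particle number. For arbitrary states of the $n$ modes, (i) and (ii) hold with $n$ in place of $k$.*

**Theorem B (Unitary circuits).** *Let $q\le k\le n/2$ and let the chain follow the rows. A random unitary Clifford circuit of depth $O(k^{1/D})$ on the $n$ qubits, followed by single-qubit Pauli measurements, gives cost $O(k^q)$ for every observable (1).*

Conversely, Theorem A(i) shows that a measurement of depth $d\ge1$ with cost at most $Kk^q$ for all observables has $d=\Omega(k^{1/D}/K^{1/q})$.

The third theorem involves no lattice. The *Majorana operators* of a block of $\nu$ qubits are $2\nu$ anticommuting Hermitian unitaries $\gamma_\mu$ on that block.

**Theorem C (Entanglement and correlations).**

*(i) Let $\gamma_\mu$ be the Majorana operators of one block, and let $A_\mu$ be Hermitian matrices on a second system. Every unit vector $\psi$ of Schmidt rank at most $\chi$ satisfies*

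$$\Big\|\sum_\mu(\gamma_\mu\otimes A_\mu)\,\psi\Big\|^2\le4\ln(2\chi)\,\Big\|\sum_\mu A_\mu^2\Big\|. \tag{3}$$

*In particular, for $\chi\times\chi$ matrices $A_\mu$ the right-hand side bounds the squared operator norm of $\sum_\mu\gamma_\mu\otimes A_\mu$.*

*(ii) Let $\psi$ be a unit vector on $p$ blocks whose reduced state on each block has rank at most $\chi$. Then*

$$\sum_{\mu_1,\dots,\mu_p}\langle\psi|\gamma^{(1)}_{\mu_1}\otimes\cdots\otimes\gamma^{(p)}_{\mu_p}|\psi\rangle^2\le K_p\,(1+\ln\chi)^{\lfloor p/2\rfloor}, \tag{4}$$

*where $K_p$ depends only on $p$.*

The dependence on $\chi$ cannot be improved in general. If the $A_\mu$ are the Majorana operators of a second block of $\nu$ qubits, the terms $\gamma_\mu\otimes A_\mu$ commute, and their sum has norm $2\nu$ with $\chi=2^\nu$. A product of $q$ extremal states of this kind makes the left-hand side of Eq. (4), with $p=2q$, at least $(2\nu)^q$.

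## III. WHY THE DEPTH IS SET BY THE PARTICLE NUMBER

### A. Sorting instead of rotating

List the endpoints along the chain, and let $J$ be the set of sites strictly between the first and second, the third and fourth, and so on. The Jordan–Wigner strings of $T_u$ contribute the parity of the particles in $J$. The counting estimator of Ref. [8] obtains it by finding all the other particles, which forces nearly every site to be read in $Z$. We instead cancel the signs of the particles that are not found.

Choose a random set $\mathcal A$ of *active* sites. Give each active site $l$ a color $\alpha_l\in\{1,\dots,m\}$ and a bit $b_l$, all uniform and independent. Let $\prec$ be an order of $\mathcal A$ that lists the colors one after another and does not depend on the bits. For a set $X$ of occupied sites define $U|X\rangle=(-1)^{Q(X)}|X\rangle$, where

$$Q(X)=\sum_{\substack{l,i\in X\cap\mathcal A\\ l<i}}\Big([\,i\prec l\,]+[\alpha_l=\alpha_i]\,b_lb_i\Big) \tag{5}$$

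and $[\cdot]$ is an indicator. The first term is the fermionic sign of sorting the active modes by color. The protocol applies $U$, reads every active site in $X$ or $Y$ at random, and reads all other sites in $Z$.

An outcome is *accepted* for $u$ if the endpoints are active, each pair $(i_t,j_t)$ has a common color and different bits, and the $q$ pairs have different colors. Let $p_u$ be the probability of acceptance, which does not depend on the state. For $N=k$, the *sorting estimator* is zero on rejected outcomes and otherwise

$$f=\frac{\kappa\,(-1)^{N_J}}{p_u\,(1-q/m)^{k-q-N_Z}}\;2\,\mathrm{Re}(ge^{-i\theta})\prod_{i\in u}s_i. \tag{6}$$

Here $N_Z$ particles were found at the inactive sites, $N_J$ of them in $J$, and $\kappa=(-1)^{Q(u_+)+Q(u_-)}$. The $s_i=\pm1$ are the outcomes at the endpoints, and $\theta=\sum_{u_+}\phi_i-\sum_{u_-}\phi_i$, with $\phi_i=0$ for $X$ and $\pi/2$ for $Y$.

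In the sorted order, no particle of another color lies between two sites of the same color, so $U$ supplies the correct sign for such a particle. A particle that shares a color with an endpoint could give a wrong sign, with a probability that depends on where it is. The second term of Eq. (5) makes this sign uniformly random. The signal is then reduced by exactly $1-q/m$ for every active particle away from the endpoints, and the known particle number tells us how many of these there are.

If a fraction of order $m/k$ of the sites is active, the total reduction is of order one, and $p_u$ is of order $(m/k^2)^q$. The cost is therefore $O((k^2/m)^q)$ (Lemma 1). It runs from $k^{2q}$ for a few colors to $k^q$ for $m$ of order $k$.

### B. One wire for each color

Divide the lattice into cells of side $\ell$, of order $k^{1/D}$. Each cell contains $m$ active sites. Different cells enter $Q$ only through a reordering that does not involve the colors and through $O(1)$ parities for each color. It is therefore enough to pass $O(m)$ wires through each face of a cell.

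With $w$ wires along each lattice line we can afford $m=w\ell^{D-1}$ colors. Lemma 2 shows that the sorting inside the cells needs no more wires than this. Gate teleportation [9] then runs all parts of the circuit simultaneously, in depth $O(w)$ (Lemma 3). The auxiliary qubits are taken from the inactive sites, which have to be read in $Z$ in any case. With $m$ of order $dk^{1-1/D}$, the cost $(k^2/m)^q$ becomes Eq. (2).

### C. The information in a shallow measurement

The lower bound confines of order $k$ particles to $2q$ cubes of volume of order $k$. There are of order $k^{2q}$ observables with one endpoint in each cube. As in Ref. [8], the cost is at least their number divided by the sum of their squared signals in one outcome (Lemma 5).

Only $O(dk^{1-1/D})$ gates cross the surface of a cube. Whatever the feedback, the logarithm of the Schmidt rank of an outcome across this surface is at most of the same order. By Theorem C the squared signals add up to $O(\min(k,dk^{1-1/D})^q)$, which matches the protocol. The rest of the lattice cannot help, because every route to it passes through the same surface.

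## IV. CIRCUITS WITHOUT INTERMEDIATE MEASUREMENTS

Teleportation needs auxiliary qubits in basis states, but these states need only be known after the experiment. At most $k$ inactive sites are occupied. The occupations in a box of volume much larger than $k$ are therefore determined by their syndrome with respect to a linear code of distance greater than $2k$.

We compute this syndrome in place, in depth $O(k^{1/D})$, and leave it untouched until the final readout. It occupies three quarters of the qubits involved. The remaining quarter is in a basis state that the readout will reveal, and it can serve for teleportation in the meantime. Appendix B turns this into a proof of Theorem B.

## V. RELATION TO PREVIOUS WORK

*The two limits.* The cost $\Theta(k^q)$ of arbitrary single-copy measurements is due to Koizumi *et al.* [5], building on Low [4]; see also Ref. [6]. The cost $\Theta(k^{2q})$ at depth zero is due to Chen [8], from whom we take the treatment of the endpoints, the idea of counting the particles found, and the reduction in Lemma 5. West *et al.* [6] show that nearest-neighbor particle-preserving matchgates on a line need linear depth to form a design. Our circuits avoid this obstruction because they are not matchgate circuits and need not form a design.

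*Shallower circuits.* Majsak *et al.* [10] reach the cost $O(n^q)$ for $q\le2$ in depth $O(\sqrt n)$ on a square lattice. Theorem A(iii) shows that this depth is optimal for that cost, even with ancillas and feedback. Fermionic permutations can be performed on lattices in a depth proportional to the diameter [11, 12], using changes of the Jordan–Wigner order of the kind introduced in Ref. [13]. We use such changes in Lemma 2. These depths grow with $n$, as the depth of an ordinary permutation must. Non-crossing pairs of Majorana operators can be measured together if distant qubits can be coupled [14], which our model does not allow. The random colors are analogous to the hashing used in classical sketches [15].

*Inequalities.* Noncommutative Khintchine inequalities and their fermionic versions are established tools [16, 17]. Passing from a Schatten norm to the operator norm introduces the logarithm of the total dimension, which here would restore the number of modes; Eq. (3) contains only $\chi$. Its proof combines the fermionic partial transpose [18] with the standard dilation of the fermionic noise operator [19], continued to an imaginary parameter. A related imaginary rescaling appears in Ref. [20]. Equation (4) is an analogue, with entanglement in place of the particle number, of the Hilbert–Schmidt bounds of Christiansen and Visconti [21, 22]. The use of an anticommutator in odd degree comes from that work.

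## VI. DISCUSSION

On an ideal lattice, the order of both the number of copies and the depth is determined by the number of particles. Enlarging a basis set or a simulation box at fixed particle number changes neither.

Our results are asymptotic. The constants in the construction are large, and we claim no advantage at present device sizes. The circuits also act on the whole lattice, so the number of gates, and with it the sensitivity to noise, still grows with $n$.

Three questions remain. Below depth $k^{1/D}$ our upper bound uses ancillas or intermediate measurements, and we have not determined the cost without them. The lower bound holds for every order of the chain, but we have not shown that it is attained for orders that do not follow the rows. Finally, it would be useful to extend the upper bound from single matrix elements to sums of them, in terms of the Frobenius norm [6].

## Appendix A: Proof of Theorem A

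### 1. Conventions

An $X$ gate on every qubit exchanges particles and holes and maps $T_u$ to $\pm T_u^\dagger$, so we assume $N=k$. If $X_0$ contains no endpoint, then

$$T_u|X_0\cup u_-\rangle=(-1)^{|X_0\cap J|}\,|X_0\cup u_+\rangle \tag{A1}$$

up to a sign that depends only on $u$, which we absorb into $g$.

For the upper bound we fix a constant $s_0\ge3q$, chosen in Appendix A 3. Cut all lines along the first axis, in the same way, into intervals of between $s_0$ and $2s_0$ sites. These *nodes* form a box with one side $\Lambda_1=\lfloor\Lambda/s_0\rfloor$ and the other sides $\Lambda$. In each node choose $2q$ *data* sites uniformly at random, and call the others *spare*.

Let $\ell$ be the largest power of two not exceeding $\min(\Lambda_1,k^{1/D})$. If there is none, or if $\ell<4q$, then $k=O(1)$, and the single-qubit protocol of Ref. [8, Theorem A(ii)], of cost at most $\mathrm e\,k^{2q}$, suffices. Otherwise $\ell=\Theta(k^{1/D})$. Fix a power of two $w$ with $4q\le w\le\ell$, and put

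$$m=w\ell^{D-1},\qquad r=w/(2q\ell).$$

Extend each side of the box to a multiple of $\ell$ by adding fewer than $\ell$ fictitious layers of nodes. Their data modes are empty, and their ancillas are kept at the mirror images of these nodes inside the lattice. A real node then hosts at most $2^D$ nodes, and neighbors remain neighbors or coincide.

Divide the extended box into *cells* of side $\ell$, ordered lexicographically. A *segment* is the intersection of a cell with a line of nodes parallel to an axis. In each segment along the first axis, choose $w$ of the $2q\ell$ data modes uniformly at random to be active. The order $\prec$ compares first the colors, then the cells, and then the positions in the chain.

### 2. The estimator

**Lemma 1 (Sorting estimator).** *The estimator (6) is unbiased on states of $k$ particles, and its cost is $O((\ell^{D+1}/w)^q)$.*

*Proof. Mean.* Condition on $\mathcal A$ and on colors and bits of the endpoints for which the outcome is accepted. The observable read at an endpoint is $e^{i\phi_i}\sigma_i^++e^{-i\phi_i}\sigma_i^-$, with $\sigma^+=|1\rangle\langle0|$. Since $e^{2i\phi_i}$ has mean zero, averaging over the bases turns $2\,\mathrm{Re}(ge^{-i\theta})\prod s_i$ into the operator $gS_u+\bar gS_u^\dagger$, where $S_u=\prod_{u_+}\sigma_i^+\prod_{u_-}\sigma_j^-$.

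Let $Q_{li}$ be the summand of Eq. (5) for the unordered pair $\{l,i\}$. Modulo two,

$$Q_{li}=[l<i]+[l\prec i]+[\alpha_l=\alpha_i]\,b_lb_i .$$

For a set $X_0$ of $k-q$ sites away from the endpoints,

$$\kappa\,\langle X_0\cup u_+|U^\dagger S_uU|X_0\cup u_-\rangle=\prod_{l\in X_0\cap\mathcal A}(-1)^{\sum_{i\in u}Q_{li}}.$$

If $\alpha_l$ is not the color of an endpoint, the terms $[l\prec i]$ cancel in pairs, and the exponent is $\sum_{i\in u}[l<i]=[l\in J]$ modulo two. If $\alpha_l$ is the color of $(i_t,j_t)$, the exponent is $b_l(b_{i_t}+b_{j_t})=b_l$ plus terms that do not depend on $b_l$. No other factor depends on $b_l$, so the average over $b_l$ vanishes.

The average over the remaining colors and bits is therefore

$$(1-q/m)^{|X_0\cap\mathcal A|}\,(-1)^{|X_0\cap\mathcal A\cap J|}.$$

For these configurations $|X_0\cap\mathcal A|=k-q-N_Z$, so the first factor cancels against the denominator of Eq. (6). The second combines with $(-1)^{N_J}$ to give the sign in Eq. (A1). Division by $p_u$ gives $\mathbb E_\rho f=\mathrm{Tr}(\rho O)$.

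*Second moment.* Because the active sites are sampled without replacement, every set $S$ satisfies $\Pr[S\subset\mathcal A]\le r^{|S|}$. The endpoints are all data sites with probability at least $(2s_0)^{-2q}$, and they are then all active with probability at least $(r/2)^{2q}$, since $w\ge4q$. Given this, the conditions on their colors and bits hold with probability $\Theta(m^{-q})$. Hence $p_u=\Theta(r^{2q}m^{-q})$.

The average of $[2\,\mathrm{Re}(ge^{-i\theta})]^2$ is $2a^2$. The rest of $f^2$ depends on the state only through $N_Z$, so it suffices to consider a configuration $X$. Put $X_0=X\setminus u$ and $1+\eta=(1-q/m)^{-2}$, so that $\eta\le4q/m\le1$. We have $k-q-N_Z\le|X_0\cap\mathcal A|+q$ and

$$\mathbb E\big[[u\subset\mathcal A](1+\eta)^{|X_0\cap\mathcal A|}\big]=\sum_{S\subset X_0}\eta^{|S|}\Pr[u\cup S\subset\mathcal A]\le r^{2q}\mathrm e^{\eta rk}.$$

Since $\eta rk\le2k/\ell^D=O(1)$, the cost is $O(p_u^{-2}m^{-q}r^{2q})=O((m/r^2)^q)$. $\square$

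*Remark (Repeated indices).* The other elements of the $q$-particle reduced density matrix are products of a transfer of order $q'<q$ and at most $q-q'$ occupation numbers at further sites. Accept only if these sites are also inactive, and multiply the estimator of order $q'$ by the occupations found there. As $s_0\ge3q$, the extra condition changes the acceptance probability by at most a constant factor. The same proof gives the bound of Lemma 1 with $q'$ in place of $q$. For $q'=0$ the estimate is the product of the occupations divided by the acceptance probability.

### 3. The circuit

The set $\mathcal A$, the colors and the bits are drawn beforehand, and the circuit may depend on them. An *array* assigns $O(1)$ bits to each node. The occupations $x_l$ of the active modes form an array.

A *sweep* is an $\mathbb F_2$-linear map between arrays that acts separately on the lines parallel to one axis, and whose two off-diagonal blocks across any cut of a line have rank $O(w)$. Maps that act within nodes are sweeps. A linear map is *narrow* if it is built from $O(1)$ sweeps by addition and composition. A phase, as a function of $x$, is *narrow* if it is a product over the nodes of $O(1)$ factors $(-1)^{yy'}$ or $i^y$, where $y$ and $y'$ are bits, at that node, of narrow images of $x$. In this subsection, bounds on numbers of bits, sweeps and ancillas do not depend on $s_0$.

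**Lemma 2 (The sign of the sorting).** *If every segment along the first axis has at most $w$ active modes, the phase $(-1)^Q$ is narrow, for all colors and bits.*

*Proof.* For two orders of the active modes, let $I(\prec_1,\prec_2)$ be the sum of $x_lx_i$ over the pairs on which they disagree. Modulo two,

$$I(\prec_1,\prec_3)=I(\prec_1,\prec_2)+I(\prec_2,\prec_3). \tag{A2}$$

We think of the bits $x_l$ as items that can be carried from node to node, with $O(1)$ items at each node.

*Changes of order.* The *pattern* of a node $v'$ relative to $v$ records, for each axis, whether their coordinates agree and, if not, which is larger and whether they lie in the same interval of the division into cells. There are at most $5^D$ patterns. Summing an array over all $v'$ of a given pattern is a tensor product of $D$ one-dimensional maps, each with off-diagonal ranks at most two. Hence every map $z\mapsto\sum_{v'}K(v',v)z_{v'}$ whose kernel depends only on $v$ and the pattern is narrow. This includes the sums over all earlier, or all later, nodes of the same cell.

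Call an order of the nodes *regular* if the comparison of $v'$ with $v$ depends only on $v$ and the pattern. It orders the items, with ties within a node broken arbitrarily. The chain is regular because it follows the rows. So is the order $<_t$ that compares first the cells and then the positions in the cell, lexicographically with coordinate $t$ running fastest.

For two regular orders, let $z_v$ be the parity of the items at $v$. Up to terms within nodes,

$$I(\prec_1,\prec_2)=\sum_vz_v\sum_{v'}[v'\prec_1v]\,[v\prec_2v']\,z_{v'},$$

so $(-1)^I$ is narrow.

*Moves.* A *move* along axis $t$ carries each item to a node of its own segment along that axis, where each such segment holds at most $w$ items. It is a sweep. The orders $<_t$ of the items before and after the move disagree only within segments. Their form $I$ is thus $\sum_ix_i(Gx)_i$, where $G$ acts on at most $w$ bits in each segment and is a sweep. By Eq. (A2), after $O(1)$ moves the sign $(-1)^I$ between the chain and the final order $<_1$ is narrow.

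*Routing in a cell.* Write the coordinates in a cell as $wj_t+\beta_t$, with $0\le\beta_t<w$ and $j_t\in\mathbb Z_{\ell/w}$. Let $\Delta$ be the set of nodes with $\sum_tj_t=0$. It has $m$ nodes and meets every segment in $w$ of them. Its nodes are labeled by $(j_1,\dots,j_{D-1},\beta_1,\dots,\beta_D)$.

Every permutation of $\Delta$ is a product of $O(1)$ moves. Indeed, by König's edge-coloring theorem, a permutation of a product of two sets is a product of three permutations that change only the first, the second and the first coordinate [23]. By induction, a permutation of $\Delta$ is a product of $O(D)$ permutations that each change one label. A change of $\beta_t$ is a move. A change of $j_t$ is a move along axis $t$ followed by a move along axis $D$ that restores $\sum j_t=0$. The first starts on $\Delta$ and the second ends on it, so both have $w$ items per segment. Two items cannot meet in between, because they would have the same final label.

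One move along the first axis brings the active items to distinct nodes of $\Delta$, and unused nodes receive zeros. We then permute $\Delta$ in each cell so that $<_1$ becomes the order $\prec'$ that compares cells, then colors, then positions in the chain. Thus $(-1)^{I(<,\prec')}$ is narrow.

*Parities of the colors.* Let $\pi_{C,\alpha}$ be the parity of the items of color $\alpha$ in cell $C$. These items are now consecutive. Hence $\pi_{C,\alpha}$ is the sum of two prefix sums in the cell: the one that includes the last of them and the one that stops before the first. Keep only these prefix sums, and carry each to the $\alpha$th node of $\Delta$, using two permutations. This shows that the array $\pi$ is a narrow image of $x$. The same holds for the parities $\pi'_{C,\alpha}$ of the bits $b_lx_l$.

*Sums over cells.* A line meets $\Delta$ in the same $w$ positions in every cell that it crosses. Summing the entries at equal positions over the earlier cells on the line, or over all its cells, therefore has off-diagonal rank at most $w$. A sum over the lexicographically earlier cells is a sum of $D$ compositions of such sweeps. So $P_{C,\alpha}=\sum_{C'<C}\pi_{C',\alpha}$ is a narrow image of $x$, and

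$$I(\prec',\prec)=\sum_{C,\alpha}\pi_{C,\alpha}\sum_{\alpha'>\alpha}P_{C,\alpha'}$$

gives a narrow phase. By Eq. (A2), this accounts for the first term of Eq. (5).

The second term is $\sum_\alpha\binom{N_\alpha}{2}$, where $N_\alpha$ is the number of occupied active modes of color $\alpha$ with $b_l=1$. We use

$$(-1)^{\binom{N_\alpha}{2}}=i^{N_\alpha}(-i)^{N_\alpha\bmod2}.$$

The first factor is a product of factors $i^{b_lx_l}$. In the second, $N_\alpha\bmod2=\sum_C\pi'_{C,\alpha}$ is computed by the sweeps just described, and we use its value in one fixed cell. $\square$

**Lemma 3 (From sweeps to depth).** *A narrow phase followed by single-qubit Pauli measurements can be simulated exactly by a Clifford circuit of depth $O(w)$ followed by such measurements. The circuit needs $O(1)$ ancillas per node. They may start in any computational basis state, provided that this state is known when the outcomes are processed.*

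*Proof.* Consider one sweep, and cut each line into pieces of $w$ nodes. Let $z_j$ be a basis of the linear forms in the inputs before piece $j$ that enter the outputs of piece $j$ or later pieces. It has $O(w)$ elements. Both $z_{j+1}$ and the contribution of earlier pieces to the output of piece $j$ are linear functions of $z_j$ and the input of piece $j$.

We compute the $z_j$ in succession, each into fresh ancillas of its own piece, and add the contributions to fresh output ancillas. We do the same in the opposite direction, and add the contribution of each piece to its own output. Each of these *steps* is a CNOT circuit on $O(w)$ qubits in two adjacent pieces. It has depth $O(w)$, since any CNOT circuit on a line of $\nu$ qubits can be realized in depth at most $5\nu$ [24].

Compute all the required arrays in this way, apply $CZ$ and $S$ gates within nodes, and undo the computation. Call the resulting circuit $V$. It is diagonal, and each node takes part in $O(1)$ of its steps.

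Now give every step its own copies of the qubits on which it acts. Whenever a qubit passes from one step to the next, teleport it within its node [9]: one half of a Bell pair is the input of the later step, and the other half is measured in the Bell basis with the output of the earlier step. Omit the Pauli corrections. All gates are Clifford gates, so the omitted corrections only flip later outcomes in a computable way. The same is true of ancillas that start in $|1\rangle$.

The steps now act on disjoint qubits. We can prepare all Bell pairs, run all steps simultaneously, and perform all measurements at the end. Each node still holds $O(1)$ qubits, and a layer of gates within or between neighboring nodes takes $O(1)$ layers on the lattice. $\square$

Let $a_0$ bound the number of ancillas per real node in Lemma 3, including those that it hosts. It does not depend on $s_0$, and we set $s_0=8a_0+3q$. The spare qubits are inactive and $U$ does not act on them. We may therefore read them in $Z$ first and then use them as ancillas. Alternatively, we swap each with an ancilla at its own site and read it at the end.

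The depth is at most $c_0w$ for a constant $c_0$. For $d\ge d_0=8qc_0$, take the largest power of two $w\le\min(\ell,d/c_0)$. Lemma 1 then gives cost $O(F(k,d))$, which proves Theorem A(ii).

### 4. Lower bound

Let $B_1,\dots,B_{2q}$ be sets of $\nu$ sites each, with $q\nu\le k$, such that all sites of $B_j$ precede those of $B_{j+1}$ in the chain. Let $\tau$ be the maximally mixed state of $q\nu$ particles on these blocks, with the other $k-q\nu$ particles at fixed sites outside them. There is room for these because $k\le n/2$.

Let $u$ range over the $\nu^{2q}$ choices of one endpoint in each block, with creation sites in the first $q$ blocks. For an effect $E_y$ of nonzero probability in $\tau$, put $\sigma_y=\tau^{1/2}E_y\tau^{1/2}/\mathrm{Tr}(\tau E_y)$.

**Lemma 4 (Signal of one outcome).** *Let $E_y$ have rank one, and let $\psi$ be its vector after the sites outside the blocks have been projected on their fixed configuration. If the reduced state of $\psi$ on each block has rank at most $\chi$, then*

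$$\sum_u|\mathrm{Tr}(\sigma_yT_u)|^2=O\big((1+\ln\chi)^q\big).$$

*Proof.* By Eq. (A1), $T_u$ acts on the blocks, up to a sign, as a tensor product. Its factor on $B_j$ is $\sigma^\pm$ at the endpoint, times $Z$ on the later sites of $B_j$ for odd $j$ and on the earlier sites for even $j$. This factor is $(\gamma\pm i\gamma')/2$ for two Majorana operators of the block, and different endpoints use different pairs.

The vector of the numbers $\langle\varphi|T_u|\varphi\rangle$ is thus the image, under a contraction, of the vector of correlations in Eq. (4). If the reduced ranks of $\varphi$ are at most $2\chi$, Theorem C(ii) bounds its Euclidean norm by $\Gamma\|\varphi\|^2$, where $\Gamma^2=K_{2q}(1+\ln2\chi)^q$.

Let $\psi_{\mathbf m}$ be the component of $\psi$ with $m_j$ particles in $B_j$. The state $\sigma_y$ is the normalized projector on $\psi'=\sum\psi_{\mathbf m}$, where the sum runs over $\sum_jm_j=q\nu$. Every $T_u$ shifts $\mathbf m$ by the same nonzero vector $\mathbf h$. With $\varphi_{\mathbf m}=\psi_{\mathbf m}+\psi_{\mathbf m+\mathbf h}$,

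$$\langle\psi'|T_u|\psi'\rangle=\sum_{\mathbf m}\langle\varphi_{\mathbf m}|T_u|\varphi_{\mathbf m}\rangle .$$

Each $\varphi_{\mathbf m}$ has reduced ranks at most $2\chi$, and $\sum_{\mathbf m}\|\varphi_{\mathbf m}\|^2\le2\|\psi'\|^2$. The triangle inequality bounds the sum in the lemma by $4\Gamma^2$. $\square$

The next lemma is Lemmas 3 and 6 of Ref. [8], with some particles held fixed. We include the short argument.

**Lemma 5 (From signals to copies).** *Suppose that every outcome of every allowed measurement satisfies $4\sum_u|\mathrm{Tr}(\sigma_yT_u)|^2\le\Sigma$. Then, for unbiased estimators, some observable has cost $\Omega(\nu^{2q}/\Sigma)$. For $\epsilon$ and $\delta$ as in Theorem A(i), every accurate protocol needs $\Omega(\nu^{2q}\Sigma^{-1}a^2\epsilon^{-2}\log(1/\delta))$ copies.*

*Proof.* Consider the $2\nu^{2q}$ observables with $g\in\{a,ia\}$, and let $H=O/a$. This operator commutes with $\tau$, its square is a projector, and

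$$s_*=\mathrm{Tr}(\tau H^2)=2\binom{2q\nu-2q}{q\nu-q}\Big/\binom{2q\nu}{q\nu}\ge2^{1-2q}.$$

The states $\tau(1\pm\vartheta H)$, $0\le\vartheta\le1$, have $\langle O\rangle=\pm\vartheta as_*$. Relative to $\tau$, they multiply the probability of an outcome $y$ by $1\pm\vartheta\phi_O(y)$, where $\phi_O(y)=\mathrm{Tr}(\sigma_yH)$ has modulus at most one and mean zero in $\tau$. By assumption $\sum_O\phi_O(y)^2\le\Sigma$.

An unbiased estimator has $\mathbb E_\tau[f\phi_O]=as_*$. Choose $O$ with $\mathbb E_\tau\phi_O^2\le\Sigma/(2\nu^{2q})$. The Cauchy–Schwarz inequality then gives $C\ge s_*^2\nu^{2q}/\Sigma$.

For a general protocol take $\vartheta=2\epsilon/(as_*)\le1/2$. Use the chain rule for the relative entropy and the bound $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, and average over $O$. For some $O$ and both signs, the relative entropy of the record in $\tau$ with respect to that in $\tau(1\pm\vartheta H)$ is at most $\vartheta^2M\Sigma/(2\nu^{2q})$.

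In each of the two perturbed states, an accurate estimate has the wrong sign with probability at most $\delta$. One of these two events has probability at least $1/2$ in $\tau$. The corresponding relative entropy is therefore at least $\frac12\ln\{1/[4\delta(1-\delta)]\}$, which gives the bound on $M$. $\square$

*Proof of Theorem A(i).* Choose $2q$ disjoint cubes of side $\lambda=\lfloor k^{1/D}/(2q)\rfloor$, and put $\nu=\lfloor\lambda^D/(2q)\rfloor$. If $\nu=0$, then $k=O(1)$, and Lemmas 4 and 5 with $2q$ single sites as blocks and $\chi=2$ give the claim. Otherwise $\nu=\Theta(k)$ and $q\nu\le k$.

To find the blocks, walk along the chain. Stop as soon as some cube that has not yet been used has contributed $\nu$ sites since the previous stop, and make these sites the next block. Between two stops, every unused cube loses at most $\nu$ sites. Since $\lambda^D\ge2q\nu$, the procedure yields $2q$ successive blocks, one in each cube.

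Refine a measurement of depth $d$ by revealing the index of every Kraus operator and finally measuring all qubits. This can only help the protocol. Each refined effect has rank one. Its vector is obtained from a product vector by single-site operators and the two-qubit gates used in that run.

At most $2Dd\lambda^{D-1}$ of these gates cross the surface of a given cube, and each is a sum of at most four product operators. Projecting individual sites on basis states cannot increase a Schmidt rank. Lemma 4 therefore applies with

$$\chi=\min\big(2^\nu,\,4^{2Dd\lambda^{D-1}}\big).$$

This gives $\Sigma=O(\min(k,dk^{1-1/D})^q)$, so that $\nu^{2q}/\Sigma=\Omega(F(k,d))$. Lemma 5 completes the proof. $\square$

### 5. States without a fixed particle number

The lower bound in Theorem A(iii) is part (i) with $k=\lfloor n/2\rfloor$.

For the upper bound, use the construction above with $n$ in place of $k$ in the definition of $\ell$. If $\ell$ does not exist or $\ell<4q$, then $n=O(1)$ and uniformly random Pauli measurements suffice. Otherwise there are $O(1)$ cells, and hence $\Theta(m)$ active modes. Choose $m/2$ disjoint pairs among them uniformly at random, give each pair its own color, and make the remaining modes inactive. Set all bits to zero.

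Accept when each $(i_t,j_t)$ is one of the pairs. This has probability $p_u=\Omega(r^{2q}m^{-q})$. No other mode then shares a color with an endpoint. The calculation in Lemma 1 shows that Eq. (6), without the factor involving $1-q/m$, is unbiased on all states and has cost $1/p_u=O((\ell^{D+1}/w)^q)$. Lemmas 2 and 3 apply unchanged. $\square$

## Appendix B: Proof of Theorem B

The code in the next lemma is Spielman's recursive construction [25]. We need only its distance and the depth of its encoder. We write $|x|$ for the Hamming weight.

**Lemma 6 (Syndromes in place).** *There is a constant $\zeta>0$ with the following property. For every power of two $s$, there is a CNOT circuit on $4s$ bits whose last $3s$ outputs distinguish all inputs of weight less than $\zeta s/4$. In a box with $O(s)$ sites and sides of order $s^{1/D}$, it has depth $O(s^{1/D})$ and needs no ancillas.*

*Proof.* For some $0<\zeta\le1$ there are binary $s\times2s$ matrices $G_s$, with a bounded number of ones in each row and column, such that $|G_sx|\ge|x|$ whenever $|x|\le\zeta s$. To see this, take a bipartite graph of degrees 8 and 16 in which every set $S$ of at most $\zeta s$ left vertices has at least $6|S|$ neighbors. Random graphs have this property [26], and at least $4|S|$ of the neighbors are then adjacent to exactly one vertex of $S$. Small values of $s$ are covered by decreasing $\zeta$.

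Define $\mathcal E_s:\mathbb F_2^s\to\mathbb F_2^{4s}$ by $\mathcal E_1(x)=(x,0,0,0)$ and

$$\mathcal E_{2s}(x)=(x,\,y,\,G_{2s}y),\qquad y=\mathcal E_s(G_sx).$$

Every nonzero codeword of $\mathcal E_s$ has weight at least $\zeta s/2$, by induction. For $\mathcal E_{2s}$ this is clear if $|x|>\zeta s$. Otherwise $G_sx\ne0$, so $|y|\ge\zeta s/2$. Then either $|y|>2\zeta s$, or $|G_{2s}y|\ge|y|$, and in both cases the weight is at least $\zeta s$.

The recursion is a CNOT circuit that maps $(x,0)$ to $\mathcal E_s(x)$. The last $3s$ outputs of its inverse vanish exactly on codewords. They therefore distinguish all inputs of weight less than half the distance.

The level of size $s'$ consists of $O(1)$ layers of gates on $O(s')$ qubits, which we first gather in a sub-box with sides of order $s'^{1/D}$. Any permutation of the qubits in a box takes a depth proportional to the sum of its sides [23]. Each level thus has depth $O(s'^{1/D})$, and the sum over the levels is geometric. $\square$

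*Proof of Theorem B.* Use the protocol of Appendix A with $w=\ell$, which has cost $O(k^q)$. It remains to supply its ancillas. Let $\lambda$ be the smallest integer with $\lambda^D>4k/\zeta$.

Suppose first that $\Lambda_1<\lambda$. Then $\Lambda=O(\ell)$, and every line has $O(1)$ pieces. The circuit $V$ in the proof of Lemma 3 has depth $O(\ell)$ without any teleportation. Use spare qubits as its ancillas and read them at the end. Since $V$ is diagonal, this is equivalent to reading them first, and their values give a known Pauli correction.

Suppose now that $\Lambda_1\ge\lambda$. Divide the real nodes into boxes with sides between $\lambda$ and $2\lambda$. In a box of $\nu$ nodes, choose a power of two $s$ with $a_0\nu\le s<2a_0\nu$. The box has at least $8a_0\nu>4s$ spare qubits. Apply Lemma 6 to $4s$ of them. Move the first $s$ outputs to the positions where Lemma 3 needs ancillas, and keep the other spare qubits for a final measurement in $Z$. This takes depth $O(k^{1/D})$ in all boxes simultaneously.

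The $3s$ syndrome qubits are only swapped from then on, so their measurement may be regarded as taking place immediately. The state is supported on configurations with at most $k<\zeta s/4$ particles in the box. The syndrome therefore determines all $4s$ occupations, and measuring it is equivalent to measuring them. The first $s$ outputs are left in a basis state that is known when the outcomes are processed, as Lemma 3 requires. $\square$

## Appendix C: Proof of Theorem C

Write $H=\sum_\mu\gamma_\mu\otimes A_\mu$ and $W=\|\sum_\mu A_\mu^2\|$.

**Lemma 7 (Product states).** *For all unit vectors $\varphi$ and $\xi$ and every real $z$,*

$$\langle\varphi\otimes\xi|\cosh(zH)|\varphi\otimes\xi\rangle\le\exp(z^2W).$$

*Proof. Reversal.* The monomials $\gamma_S$ form a basis of the operators on the block. Let $\mathcal R$ be the linear map that reverses the order of the factors in each monomial. It satisfies $\mathcal R(YY')=\mathcal R(Y')\mathcal R(Y)$ and $\mathcal R(Y^\dagger)=\mathcal R(Y)^\dagger$. It is therefore positive and unital, and it is its own inverse.

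Composing a state with $\mathcal R$ gives a state, so the expectation of any operator $Y$ in a product state is at most $\|(\mathcal R\otimes\mathrm{id})Y\|$ in modulus. On monomials of even degree, $\mathcal R$ agrees with the map $\mathcal D:\gamma_S\mapsto i^{|S|}\gamma_S$. Since $\cosh(zH)$ contains only such monomials, it suffices to show that

$$\|(\mathcal D\otimes\mathrm{id})\,e^{zH}\|\le\exp(z^2W)\quad\text{for all real }z. \tag{C1}$$

*Dilation.* Let $P$ be the parity of the block, a Hermitian unitary that anticommutes with every $\gamma_\mu$. Let $\gamma'_\mu$ be the Majorana operators of an auxiliary block of the same size, with normalized trace $\mathrm{tr}'$.

The operators $i\gamma_\mu\otimes1+\sqrt2\,P\otimes\gamma'_\mu$ anticommute and square to $-1+2=1$. Substituting them for the $\gamma_\mu$ is thus an algebra homomorphism. Following it by $\mathrm{tr}'$ gives $\mathcal D$, because every nonempty monomial in the $\gamma'_\mu$ is traceless. Hence

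$$(\mathcal D\otimes\mathrm{id})\,e^{zH}=\mathrm{tr}'\exp\big(izH+\sqrt2\,zH'\big),\qquad H'=\sum_\mu P\otimes\gamma'_\mu\otimes A_\mu .$$

*Expansion.* Expand the exponential as a Dyson series in $H'$. The term of order $j$ is $(\sqrt2z)^j$ times an integral, over a simplex of volume $1/j!$, of

$$\sum_{\mu_1,\dots,\mu_j}\mathrm{tr}'(\gamma'_{\mu_1}\cdots\gamma'_{\mu_j})\;U_0\tilde A_{\mu_1}U_1\cdots\tilde A_{\mu_j}U_j .$$

Here $\tilde A_\mu=P\otimes A_\mu$, and the $U_t$ are exponentials of imaginary multiples of $H$, hence unitary. The trace vanishes for odd $j$. For even $j$, Wick's theorem expresses it as a signed sum, over the $(j-1)!!$ pairings, of products of Kronecker symbols.

Each pairing contributes an operator of norm at most $W^{j/2}$. To see this, introduce one index register for each pair. Apply $\sum_\mu\tilde A_\mu\otimes|\mu\rangle$ at the member of the pair that acts first, and its adjoint at the other. These maps have norm $\sqrt W$, and the $U_t$ do not act on the registers. Summing over $j=2t$ bounds the norm by

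$$\sum_{t\ge0}\frac{(2z^2W)^t\,(2t-1)!!}{(2t)!}=\exp(z^2W),$$

which is Eq. (C1). $\square$

*Proof of Theorem C(i).* Write $\psi=\sum_{j\le\chi}\sqrt{p_j}\,\varphi_j\otimes\xi_j$. The operator $\cosh(zH)$ is positive. Apply the triangle inequality to its square root, and then use Lemma 7 and $(\sum_j\sqrt{p_j})^2\le\chi$. This gives

$$\langle\psi|\cosh(zH)|\psi\rangle\le\chi\exp(z^2W).$$

The function $t\mapsto\cosh(z\sqrt t)$ is convex on $t\ge0$, so the left-hand side is at least $\cosh(z\|H\psi\|)$. For $z>0$ it follows that $z\|H\psi\|\le\ln(2\chi)+z^2W$. Optimizing over $z$ gives Eq. (3). $\square$

*Proof of Theorem C(ii).* Let $\Pi=\bigotimes_j\Pi_j$, where $\Pi_j$ is any projector of rank at most $\chi$ on block $j$, and put $L=1+\ln\chi$. For a real tensor $g$, let

$$H=\sum_{\boldsymbol\mu}g_{\boldsymbol\mu}\,\gamma^{(1)}_{\mu_1}\otimes\cdots\otimes\gamma^{(p)}_{\mu_p}.$$

We prove by induction on $p$ that

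$$\|H\Pi\|^2\le K_pL^{\lfloor p/2\rfloor}\|g\|_2^2, \tag{C2}$$

starting from $K_0=1$. For a set $S$ of blocks, let $H_{\boldsymbol\mu_S}$ be the Hermitian operator on the other blocks obtained by fixing the indices in $S$ and omitting the corresponding factors. The squared norms of the coefficient tensors of these operators add up to $\|g\|_2^2$.

*Odd $p$.* In $H^2$, use $\gamma_\mu\gamma_{\mu'}=2\delta_{\mu\mu'}-\gamma_{\mu'}\gamma_\mu$ in every block. This gives

$$H^2=\sum_S(-1)^{p-|S|}\,2^{|S|}\sum_{\boldsymbol\mu_S}H_{\boldsymbol\mu_S}^2 .$$

The term with $S=\emptyset$ is $-H^2$, and the other terms with even $|S|$ are negative semidefinite. Therefore

$$2H^2\le\sum_{|S|\text{ odd}}2^{|S|}\sum_{\boldsymbol\mu_S}H_{\boldsymbol\mu_S}^2 .$$

Each operator on the right involves at most $p-1$ blocks. Multiplying by $\Pi$ on both sides and using the induction hypothesis gives Eq. (C2) with $K_p=3^p\max_{p'<p}K_{p'}$.

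*Even $p$.* Write $H=\sum_\mu\gamma^{(1)}_\mu\otimes H_\mu$ and $\Pi=\Pi_1\otimes\Pi'$, and put

$$A_\mu=H_\mu\Pi'+\Pi'H_\mu(1-\Pi').$$

This operator is Hermitian, $A_\mu\Pi'=H_\mu\Pi'$, and $\|A_\mu\|\le2\|H_\mu\Pi'\|$. By the induction hypothesis,

$$\sum_\mu\|A_\mu\|^2\le4K_{p-1}L^{p/2-1}\|g\|_2^2 .$$

A vector in the range of $\Pi$ has Schmidt rank at most $\chi$ between the first block and the rest, and $H$ acts on it as $\sum_\mu\gamma^{(1)}_\mu\otimes A_\mu$. Since $\ln(2\chi)\le L$, part (i) gives Eq. (C2) with $K_p=16K_{p-1}$.

Finally, let the $\Pi_j$ project on the supports of the reduced states of $\psi$, and let $g$ be the tensor of correlations in Eq. (4). Then $\|g\|_2^2=\langle\psi|H|\psi\rangle\le\|H\Pi\|$, and Eq. (C2) gives Eq. (4). $\square$

---

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

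[2] A. Zhao, N. C. Rubin, and A. Miyake, Fermionic partial tomography via classical shadows, Phys. Rev. Lett. **127**, 110504 (2021).

[3] K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Matchgate shadows for fermionic quantum simulation, Commun. Math. Phys. **404**, 629 (2023).

[4] G. H. Low, Classical shadows of fermions with particle number symmetry (2022), arXiv:2208.08964.

[5] Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, Provably efficient learning of fermionic correlations under particle-number symmetry (2026), arXiv:2606.30601.

[6] M. West, M. Cerezo, and M. Larocca, Particle-preserving fermionic shadows with mode-independent sample complexity (2026), arXiv:2606.27254.

[7] I. D. Kivlichan *et al.*, Quantum simulation of electronic structure with linear depth and connectivity, Phys. Rev. Lett. **120**, 110501 (2018).

[8] A. Chen, The price of locality in fermionic readout at fixed particle number, Research Square preprint (2026), doi:10.21203/rs.3.rs-11820903/v1.

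[9] D. Gottesman and I. L. Chuang, Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations, Nature **402**, 390 (1999).

[10] J. Majsak, D. McNulty, and M. Oszmaniec, A simple and efficient joint measurement strategy for estimating fermionic observables and Hamiltonians, npj Quantum Inf. **11**, 61 (2025).

[11] D. Li, S. Xu, and Y. Ding, Asymptotically optimal depth fermionic permutation on 2D grid quantum architecture without ancillas (2026), arXiv:2605.26041.

[12] G. Aigner, B. Klaver, M. Lanthaler, and W. Lechner, Fermion lattices can be simulated by same-size qubit lattices with $O(1)$ interaction overhead (2026), arXiv:2605.12600.

[13] Z. Jiang, K. J. Sung, K. Kechedzhi, V. N. Smelyanskiy, and S. Boixo, Quantum algorithms to simulate many-body physics of correlated fermions, Phys. Rev. Applied **9**, 044036 (2018).

[14] L. Clinton *et al.*, Towards near-term quantum simulation of materials (2022), arXiv:2205.15256.

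[15] M. Charikar, K. Chen, and M. Farach-Colton, Finding frequent items in data streams, Theor. Comput. Sci. **312**, 3 (2004).

[16] F. Lust-Piquard and G. Pisier, Non commutative Khintchine and Paley inequalities, Ark. Mat. **29**, 241 (1991).

[17] U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, J. Funct. Anal. **250**, 588 (2007).

[18] H. Shapourian, K. Shiozaki, and S. Ryu, Partial time-reversal transformation and entanglement negativity in fermionic systems, Phys. Rev. B **95**, 165101 (2017).

[19] E. A. Carlen and E. H. Lieb, Optimal hypercontractivity for Fermi fields and related non-commutative integration inequalities, Commun. Math. Phys. **155**, 27 (1993).

[20] L. Leone and L. Bittel, Fermionic entropy: an efficiently measurable strong monotone for non-Gaussianity (2026), arXiv:2607.29670.

[21] M. R. Christiansen, Hilbert–Schmidt estimates for fermionic 2-body operators, Commun. Math. Phys. **405**, 18 (2024).

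[22] F. L. A. Visconti, Hilbert–Schmidt norm estimates for fermionic reduced density matrices, Ann. Henri Poincaré (2026), doi:10.1007/s00023-026-01686-z.

[23] N. Alon, F. R. K. Chung, and R. L. Graham, Routing permutations on graphs via matchings, SIAM J. Discrete Math. **7**, 513 (1994).

[24] S. A. Kutin, D. P. Moulton, and L. M. Smithline, Computation at a distance (2007), arXiv:quant-ph/0701194.

[25] D. A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Trans. Inf. Theory **42**, 1723 (1996).

[26] M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory **42**, 1710 (1996).
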